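# A Short Proof of Asymptotic Normality for Regression Estimators using Weak Separability

Claude

*Autonomous unpublished manuscript*

Pinkse (2001) introduced three kernel estimators of a weakly separable regression function and derived their limiting normal distribution from twenty-three lemmas. I obtain the same limit, for all three estimators and the same bandwidths, from four. The proof rests on a bound for the effect of deleting one observation, and it uses neither V-statistics nor uniform convergence rates. The assumptions are Pinkse's, together with regularity conditions that his proof takes for granted: positive derivatives, a nonzero denominator, continuity and second moment bounds. When there is a single group whose dimension exceeds both four and twice the number of ungrouped regressors, I also need a conditional moment bound of order greater than two. A counterexample shows that in this case the theorem is false without an added condition.

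## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. The object of interest is the value at a point $x_0$ of

$$a(x)=E(Y\mid X=x).\tag{1}$$

A kernel estimator with bandwidth $h$ has a standard deviation of order $(nh^d)^{-1/2}$, and restrictions on $a$ can lower the exponent $d$. Additivity is the best known restriction. It can be exploited by marginal integration (Newey, 1994, Tjøstheim and Auestad, 1994, Linton and Nielsen, 1995). Pinkse (2001) uses the following restriction, which permits interactions.

**Definition 1** *Partition $x=(x^0,x^1,\dots,x^D)$ into blocks of dimensions $d_0\ge0$ and $d_1,\dots,d_D\ge2$, where $D\ge1$ and $p=d_0+D\ge2$. The function $a$ is weakly separable if*

$$a(x)=m\big(x^0,g^1(x^1),\dots,g^D(x^D)\big),\tag{2}$$

*where $m$ is strictly increasing in each scalar $g^j$, and $g^j$ is strictly increasing in the first coordinate $x^{j1}$ of $x^j$.*

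Pinkse's estimators have two steps. The first estimates a function of $x^j$ that vanishes when $g^j(x^j)=g^j(x_0^j)$. The second is a kernel regression on these estimates and on $x^0$. His main result, theorem 1 of his paper, asserts asymptotic normality with $d$ replaced by $d_m=\max(p,d_1,\dots,d_D)$.

The difficulty is that both steps use the same data. Pinkse expands the second step sample average, controls the remainders by uniform rates, and then treats several V-statistics. I first replace the sample average by an integral, and only then expand. The replacement is possible because a single observation has little effect on the first step. The integral can then be bounded one group at a time, using only second moments of the first step error at fixed points.

The covariance identity behind the replacement is the double centering argument of Chen, Syrgkanis and Austern (2022, lemma 2), who study root-$n$ consistent estimators. It descends from work on the stability of learning rules (Devroye and Wagner, 1979, Bousquet and Elisseeff, 2002). The linearization of the first step and the use of the generated regressors as coordinates are Pinkse's. I prove all of these in the form needed here.

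Mammen, Rothe and Schienle (2012) showed that generated regressors affect a kernel regression through a smoothed version of the first step error, as happens below. They assume uniform rates, entropy bounds and subexponential errors, so their result does not contain Pinkse's. Wu et al. (2026) estimate the first step on a separate sample. Lewbel and Linton (2007) and Jacho-Chávez, Lewbel and Linton (2010) study other estimators of related separable models. I know of no earlier proof of Pinkse's theorem besides his own.

The theorem as printed needs two qualifications. First, its proof uses some unlisted regularity conditions, which I collect in assumption H. Second, even with these, it can fail when $D=1$ and $d_1>\max(2d_0,4)$. I prove it for all other dimensions, and for these dimensions under a conditional moment bound.

Section 2 defines the estimators and section 3 states the theorem. Section 4 describes the counterexample and compares the two proofs. The proofs are in the appendix.

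## 2 Estimation Methods

Let $f$ be the density of $X$ and let $\nu=af$. For a kernel $k$ put $K(t)=k(t/h)/h$. For vector arguments, $k$ and $K$ are products over the coordinates, and an empty product equals one. Write $\eta=(f,\nu)$ and

$$\hat\eta(x)=\big(\hat f(x),\hat\nu(x)\big)=n^{-1}\sum_{i=1}^nK(x-X_i)(1,Y_i).$$

When a group $j\ge1$ is fixed, I write $y=x^j$, $y_0=x_0^j$ and $u=x^{-j}$ for the remaining coordinates. Inside an integral over $u$, a function $\omega$ stands for $\omega(u,y)$, and $\omega_0$ stands for $\omega(u,y_0)$. Given a weight function $\lambda\ge0$, let

$$\gamma^j(y)=\int(\nu_0f-\nu f_0)\lambda\lambda_0\,du,\qquad\delta^j(y)=\int ff_0\lambda\lambda_0\,du,\qquad\pi^j=\gamma^j/\delta^j,\qquad\chi^j=\gamma^j.\tag{3}$$

The estimators $\hat\gamma^j,\hat\delta^j,\hat\pi^j$ replace $\eta$ by $\hat\eta$ in (3). For the third method the user chooses the product $f\lambda$ instead of $\lambda$, and

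$$\hat\chi^j(y)=\int\big(\hat\nu_0/\hat f_0-\hat\nu/\hat f\big)ff_0\lambda\lambda_0\,du.\tag{4}$$

Let $q$ be one of $\gamma,\pi,\chi$. Put $z=(x^1,\dots,x^D)$ and $q(z)=(q^1(x^1),\dots,q^D(x^D))$, and define $Z_i$ and $\hat q$ in the same way. With a trimming function $\Lambda$, the estimator of $a(x_0)$ is

$$\hat a_{Sq}(x_0)=\frac{n^{-1}\sum_iK(X_i^0-x_0^0)K\big(\hat q(Z_i)\big)\Lambda(Z_i)Y_i}{n^{-1}\sum_iK(X_i^0-x_0^0)K\big(\hat q(Z_i)\big)\Lambda(Z_i)}.\tag{5}$$

## 3 Main Results

Assumptions A–G restate Pinkse's and keep his lettering. Let $\partial_j=\partial/\partial x^{j1}$, $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ and $\rho=(nh^{d_m})^{-1/2}$. Let $C_b^r$ be the class of functions with bounded continuous partial derivatives of orders $0,\dots,r$.

**Assumption A** *The data are i.i.d., $X$ has density $f$, $E|Y|^{4+\epsilon}<\infty$ for some $\epsilon>0$, and $a$ satisfies definition 1.*

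**Assumption B** *$x_0\in\mathcal S^0\times\mathcal S$, where $\mathcal S=\prod_{j=1}^D\mathcal S^j$ and each $\mathcal S^j$ is open, convex and bounded. For $j\ge1$, $\delta^j>0$ on the closure $\bar{\mathcal S}^j$.*

**Assumption C** *$\Lambda\ge0$, and $\Lambda=0$ outside $\mathcal S$.*

**Assumption D** *For some $r\ge2$ and $\omega=f,\nu,\lambda,\Lambda$, the functions $\omega,\partial_j\omega,\partial_j^2\omega$ belong to $C_b^r$ for $j=1,\dots,D$. The function $\sigma^2$ has first partial derivatives.*

Pinkse displays the smoothness condition for $\partial_j^2\omega$ only. His discussion and proofs also apply it to $\omega$ and $\partial_j\omega$, and I read it that way.

**Assumption E** *The set $\{\lambda>0\}$ is bounded, and the infimum of $f$ over it is positive.*

This is imposed only for $q=\chi$. For the other two estimators the integration regions may be unbounded.

**Assumption F** *$k$ is even and $r+2$ times differentiable, with exponentially decreasing tails. Further, $\int k=1$, $\int t^sk(t)\,dt=0$ for $s=1,\dots,r-1$, and $\int|t|^s|k^{(l)}(t)|\,dt<\infty$ for all $s\ge0$ and $l\le r+2$.*

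**Assumption G** *$nh^{2r+d_m}=O(1)$ and $nh^{c_h}\to\infty$, where $c_h=\max(2d-\min_{j\ge1}d_j,\ d_m+4)+\varepsilon$ for some $\varepsilon>0$.*

Let $v(x)=(x^0-x_0^0,q(z))\in\mathbb R^p$. For a function $\omega$, let $\Delta(\omega)$ be the density at zero of the measure

$$A\mapsto E\big[\omega(X)\Lambda(Z)I(v(X)\in A)\big],$$

and let $\Delta=\Delta(1)$. This is Pinkse's (21). The proof of lemma 1 constructs the continuous version of the density. Put $\bar Y=1+|Y|$ and $M(x)=f(x)E(\bar Y^2\mid X=x)$.

**Assumption H** *For $j=1,\dots,D$:*

*(i) $a$ and $\sigma^2$ are continuous, and $\partial_ja>0$;*

*(ii) $\Delta>0$, and $\ell=\lim h^r/\rho$ exists;*

*(iii) $\int f(u,y)\,du$ is continuous in $y$, and $M$ and $\int M(u,y)\,du$ are bounded.*

Pinkse uses (i) in his lemmas 7, 16 and 18, and the statement of his theorem presupposes (ii). Part (iii) takes the place of the continuous densities and bounded conditional moments that his lemma 2 requires whenever it is invoked. It allows $a$ to be unbounded. Section 4.1 shows that without such a condition the asymptotic variance need not be finite.

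Let $\Psi^j=1/\delta^j$ if $q=\pi$, and $\Psi^j=1$ otherwise. Define

$$\Delta^j(u)=\frac1\Delta\,\Delta\Big(x\mapsto\frac{\partial_ja(x)}{\partial_jq^j(x^j)}\,\Psi^j(x^j)\,(f\lambda)(u,x^j)\Big).$$

Let $\zeta=\zeta^0+\dots+\zeta^D$, where

$$\begin{aligned}\zeta^0&=K\big(v(X)\big)\Lambda(Z)\big(Y-a(x_0)\big)/\Delta,\\ \zeta^j&=-K(X^j-x_0^j)\,\lambda(X^{-j},x_0^j)\,\Delta^j(X^{-j})\big(Y-a(X^{-j},x_0^j)\big).\end{aligned}\tag{6}$$

With $\kappa=\int k^2(t)\,dt$, the variance in Pinkse's (24)–(25) is

$$\mathcal V_q=\kappa^{d_m}\Big(I(p=d_m)\mathcal V^0+\sum_{j=1}^DI(d_j=d_m)\mathcal V^j\Big),\tag{7}$$

where $\mathcal V^0=\Delta(\sigma^2\Lambda)/\Delta(1)^2$ and $\mathcal V^j=\int(\sigma^2\lambda^2f)(u,x_0^j)\,\Delta^j(u)^2\,du$.

**Theorem 1** *Let $q$ be $\gamma$, $\pi$ or $\chi$. Let assumptions A–D and F–H hold, and also E if $q=\chi$.*

*(a) For a finite constant $\mathcal B_q$,*

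$$\hat a_{Sq}(x_0)-a(x_0)=n^{-1}\sum_{i=1}^n(\zeta_i-E\zeta)+h^r\mathcal B_q+o_p(\rho).\tag{8}$$

*(b) Suppose also that $D\ge2$, or that $d_1\le\max(2d_0,4)$, or that*

$$\sup_xf(x)E\big(|Y|^{2+\epsilon}\mid X=x\big)<\infty\quad\text{for some }\epsilon>0.\tag{9}$$

*Then*

$$\rho^{-1}\big(\hat a_{Sq}(x_0)-a(x_0)\big)\xrightarrow{\mathcal L}N(\ell\mathcal B_q,\mathcal V_q),\qquad\text{with }\mathcal V_\chi=\mathcal V_\gamma.\tag{10}$$

## 4 Further Issues

### 4.1 The Moment Conditions

Unconditional moments say little about the errors of observations with $X^j$ close to $x_0^j$. This has two consequences.

First, $\mathcal V^j$ can be infinite if H(iii) is dropped. Take $d_0=D=1$, $d_1=2$, $X$ standard normal, $a$ the sum of the coordinates, $x_0=0$, $\lambda=1$ and $q=\gamma$. Let the errors be conditionally normal with

$$\sigma^2(u,y)=1+\exp\big(2u^2-|y|^2e^{10u^2}\big).$$

Integrating over $y$ first shows that $E|Y|^5<\infty$. But $\mathcal V^1$ is a positive multiple of $\int(1+e^{2u^2})e^{-3u^2/2}\,du=\infty$.

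Second, the Lindeberg condition can fail even under H. This happens for every choice of dimensions for which theorem 1 requires (9).

**Theorem 2** *Let $D=1$, $d_0\ge1$ and $d_1>\max(2d_0,4)$. There are a distribution, weights, a kernel and a bandwidth sequence satisfying A–H such that, for each $q$, $\mathcal V_q>0$ but $\rho^{-1}(\hat a_{Sq}(x_0)-a(x_0))\to0$ in probability.*

### 4.2 Comparison with the Original Proof

| Task | Pinkse (2001) | This paper |
|---|---|---|
| Control of the first step | Uniform rates, from a lemma of Horowitz (lemmas 4–6) | Moments at a fixed point, and uniform consistency of $\hat f$ alone (lemma 2) |
| Dependence between the steps | Separate V-statistic projections (lemmas 3, 17, 20, 21, 23) | One covariance identity (lemma 3) |
| Expansion of the second step | Order at least four, inside a sample average (lemma 8) | First order, inside an integral (lemma 4) |
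| First step noise at the matched points | A V-statistic and a multiple integral (lemma 21) | The bound (25) |

The order of the steps also matters for the bandwidth. The last bound in Pinkse's lemma 10 needs $nh^{2d-d_m+2}\to\infty$. Assumption G does not imply this, as $d_0=0$, $d_1=d_2=D=2$, $r=4$, $h=n^{-1/7}$ shows. In the integral, $Y-a(x_0)$ becomes $a(x)-a(x_0)$, which is of order $h$ where the kernel has its mass. This recovers the missing factor, so G suffices.

## 5 Conclusions

Under Pinkse's assumptions and assumption H, each of his three estimators equals an i.i.d. average plus a bias term, up to a negligible error. One deletion bound controls both the variance of the first step and its dependence with the second. Asymptotic normality follows, with (9) added when $D=1$ and $d_1>\max(2d_0,4)$. I have not revisited Pinkse's results on variance estimation, identification or iteration.

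## 6 References Cited

Boucheron, S., G. Lugosi and P. Massart (2013), "Concentration inequalities," Oxford University Press.

Bousquet, O. and A. Elisseeff (2002), "Stability and generalization," Journal of Machine Learning Research 2, 499–526.

Chen, Q., V. Syrgkanis and M. Austern (2022), "Debiased machine learning without sample-splitting for stable estimators," arXiv:2206.01825.

Devroye, L. and T.J. Wagner (1979), "Distribution-free inequalities for the deleted and holdout error estimates," IEEE Transactions on Information Theory 25, 202–207.

Efron, B. and C. Stein (1981), "The jackknife estimate of variance," Annals of Statistics 9, 586–596.

Jacho-Chávez, D., A. Lewbel and O. Linton (2010), "Identification and nonparametric estimation of a transformed additively separable model," Journal of Econometrics 156, 392–407.

Lewbel, A. and O. Linton (2007), "Nonparametric matching and efficient estimators of homothetically separable functions," Econometrica 75, 1209–1227.

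Linton, O. and J.P. Nielsen (1995), "A kernel method of estimating structured nonparametric regression based on marginal integration," Biometrika 82, 93–100.

Mammen, E., C. Rothe and M. Schienle (2012), "Nonparametric regression with nonparametrically generated covariates," Annals of Statistics 40, 1132–1170.

Newey, W.K. (1994), "Kernel estimation of partial means and a general variance estimator," Econometric Theory 10, 233–253.

Pinkse, J. (2001), "Nonparametric regression estimation using weak separability," working paper, November 2001 version.

Rosenthal, H.P. (1970), "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables," Israel Journal of Mathematics 8, 273–303.

Tjøstheim, D. and B. Auestad (1994), "Nonparametric identification of nonlinear time series: projections," Journal of the American Statistical Association 89, 1398–1409.

Wu, J., M. Bonvini, E.H. Kennedy, J.E. Brand and Y. Xie (2026), "On regression with estimated covariates and conditional effects given the propensity score," arXiv:2607.27685.

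## A Proofs

The assumptions of theorem 1(a) hold throughout. I write $W=(X,Y)$, $K^0=K(x^0-x_0^0)$, and $(\mathcal P_n-\mathcal P)\xi=n^{-1}\sum_i(\xi_i-E\xi)$. Constants $C$ depend neither on $n$ nor on the point of evaluation. Since $h\to0$ by G, I take $h\le1$.

Besides the Lindeberg–Feller theorem, two inequalities are used.

* **Efron–Stein** (Efron and Stein, 1981, in the form of Boucheron et al., 2013, theorem 3.1). Let $T$ and $T_1,\dots,T_n$ be square integrable functions of independent $W_1,\dots,W_n$, where $T_i$ does not involve $W_i$. Then $\operatorname{Var}T\le\sum_iE(T-T_i)^2$.
* **Rosenthal** (1970). For i.i.d. centered $\xi_i$ and $s\ge2$, $E|\sum_i\xi_i|^s\le C_s\{(nE\xi_1^2)^{s/2}+nE|\xi_1|^s\}$.

### A.1 Preliminaries

Assumption G gives

$$h^r=O(\rho),\quad\rho=o(h^2),\quad(nh^d)^{-1}=o(\rho),\quad nh^{d+2}\to\infty,\quad\rho^2=o(h^{D+2}),\quad\rho^2=o(h^{d_0}).\tag{11}$$

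Indeed, the last five statements say that $nh^c\to\infty$ for $c=d_m+4$, $2d-d_m$, $d+2$, $d_m+D+2$ and $d_m+d_0$. The first, second and fifth exponents are at most $c_h$. The third is the average of the first two. The fourth is at most the third, because $d_m+D\le d$.

By F, $(1+|t|)^s|k^{(l)}(t)|$ is bounded for every $s$ and $l\le2$. For $\omega\in C_b^r$, Taylor's theorem gives

$$h^{-r}(K*\omega-\omega)\to\mathcal D\omega:=\frac{\int t^rk(t)\,dt}{r!}\sum_l\frac{\partial^r\omega}{\partial x_l^r},\quad\text{boundedly and locally uniformly.}\tag{12}$$

By H(iii), $E\bar Y^2|K(X^j-y)|\le C$ and $\int|\eta|\,du\le C$ for all $y$. Moreover, uniformly for $y$ in compact sets,

$$\int_{|u|>R}|\eta|\,du\to0\quad(R\to\infty),\qquad\int|K*\eta-\eta|\,du\to0\quad(n\to\infty).\tag{13}$$

For $f$, the first limit follows from Dini's theorem and the continuity of $\int f\,du$. For $\nu$, use $|\nu|\le(Mf)^{1/2}$ and the Schwarz inequality. The first limit and the uniform continuity of $\eta$ give $\int|\eta((u,y)+hs)-\eta(u,y)|\,du\to0$ for each $s\in\mathbb R^d$. These integrals are bounded, so integrating against $|k(s)|$ gives the second limit.

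Finally, $\delta^j$ is continuous, so B survives a slight enlargement of $\mathcal S^j$. I may therefore assume that $\Lambda$ has compact support inside $\mathcal S$.

### A.2 Generated Regressors

Let $G=\Lambda\cdot(\nu-a(x_0)f)$, and let $K_j(v)$ be the derivative of $K(v)$ with respect to the entry $q^j$. Define nonrandom signed measures on $\bar{\mathcal S}^j$ by

$$\int\omega\,d\mu_n^j=\int K_j\big(v(x)\big)G(x)\,\omega(x^j)\,dx,\qquad\int\omega\,d\mu^j=-\Delta\Big(\omega\,\frac{\partial_ja}{\partial_jq^j}\Big).$$

The measure $\mu^j$ is concentrated on $\{q^j=0\}$.

**Lemma 1**

*(a) If $y\in\bar{\mathcal S}^j$ and $q^j(y)=0$, then $a(u,y)=a(u,y_0)$ for all $u$. Further,*

$$|G(x)|\le C|v(x)|\ \text{ for }z\in\mathcal S,\qquad\int_{\mathcal S^j}h^{-1}\big(1+|q^j|/h\big)^{-2}dy\le C.$$

*(b) If $f\omega$ is bounded and continuous, then $\int K(v)\Lambda f\omega\,dx\to\Delta(\omega)$ and $h^p\int K^2(v)\Lambda f\omega\,dx\to\kappa^p\Delta(\omega)$.*

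*(c) $h^{-r}\int K(v)G\,dx$ has a finite limit $b^0$.*

*(d) $\int\omega\,d\mu_n^j\to\int\omega\,d\mu^j$ for every continuous $\omega$ on $\bar{\mathcal S}^j$.*

**Proof:** Since $\eta(\cdot,y_0)$ is integrable, (3) can be differentiated under the integral sign. Hence $q^j$ and $\partial_jq^j$ are $r$ times continuously differentiable near $\bar{\mathcal S}^j$.

Now $\gamma^j=\int(a_0-a)ff_0\lambda\lambda_0\,du$, where $m$ is strictly increasing and $\delta^j>0$. So $q^j(y)=0$ if and only if $g^j(y)=g^j(y_0)$. At such a point $a=a_0$ for all $u$, and

$$\partial_jq^j=-\Psi^j\int(\partial_ja)ff_0\lambda\lambda_0\,du<0.$$

By compactness there is $c>0$ such that $\partial_jq^j\le-c$ at all points of $\bar{\mathcal S}^j$ where $|q^j|\le2c$. A line in direction $x^{j1}$ meets $\mathcal S^j$ in an interval. On that interval $q^j$ can cross a level in $(-2c,2c)$ only downwards, and hence at most once.

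Thus, where $|q^j|<2c$, the coordinate $x^{j1}$ can be replaced by $q^j$. This proves the integral bound in (a), since the rest of $\mathcal S^j$ contributes $O(h)$.

Making the replacement in every group gives coordinates $(v,w)$, where $w$ collects the other coordinates of $z$. The Jacobian is $J=\prod_j|\partial_jq^j|^{-1}$. Let $\vartheta(v)$ be a smooth function of the last $D$ entries of $v$ that equals one near zero and vanishes outside $[-c,c]^D$. For bounded $F$ that vanishes when $z$ is outside the support of $\Lambda$, put

$$F^\circ(v)=\vartheta(v)\int(FJ)(v,w)\,dw,$$

with $FJ$ extended by zero. Then $F^\circ$ is bounded. It is continuous if $F$ is, and it belongs to $C_b^r$ if $F$ does. By definition, $\Delta(\omega)=(\Lambda f\omega)^\circ(0)$. The decay of the kernel gives, for $H=K,K^2,K_j$ and every $s$,

$$\int H\big(v(x)\big)F(x)\,dx=\int H(v)F^\circ(v)\,dv+O(h^s).\tag{14}$$

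Part (b) follows at once. The function $G$ belongs to $C_b^r$ and vanishes where $v=0$. This gives (c) by (12) and (14). It also gives $|G|\le C|v|$, by the mean value theorem in $v$ where $\max_j|q^j|\le c$ and by boundedness elsewhere.

For (d), take $F=G\omega$. Because $G$ vanishes at $v=0$ and $\omega$ is continuous, $F^\circ$ is differentiable at zero, and $|F^\circ(v)|\le C|v|$. Its derivative at zero in the entry $q^j$ is $\Delta(\omega\,\partial_ja/\partial_jq^j)$. Substitute $v=hs$ in (14), and use dominated convergence together with $\int k'=0$ and $\int tk'(t)\,dt=-1$. □

### A.3 The First Step

I begin by protecting the denominators. This requires

$$\sup_x|\hat f(x)-f(x)|=o_p(1).\tag{15}$$

To see (15), put $\tilde f=\hat f-K*f$ and $s=d(d+1)$. Rosenthal's inequality gives $E|\tilde f(x)|^s\le C(nh^d)^{-s/2}(|K|*f)(x)$. So $E\int|\tilde f|^s=o(h^s)$ by (11). The function $\tilde f$ has Lipschitz constant $Ch^{-d-1}$, so $\sup|\tilde f|>t$ forces $\int|\tilde f|^s\ge c_th^s$ for some $c_t>0$. Markov's inequality and (12) now give (15).

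It follows that

$$\sup_y|\hat\delta^j-\delta^j|\le C\sup|\hat f-f|\,\Big(1+\int|\hat f_0|\,du\Big)=o_p(1).$$

Let $\theta(t)$ be $t$ truncated at $\pm(1+\sup f)$, and let $\iota(t)=1/\max(t,c_0)$. Here $2c_0>0$ is a lower bound for each $\delta^j$ on $\bar{\mathcal S}^j$ and, if $q=\chi$, for $f$ on $\{\lambda>0\}$. With probability tending to one, the first step estimators coincide on $\bar{\mathcal S}^j$ with

$$\begin{aligned}\hat\gamma^j&=\int\big(\hat\nu_0\theta(\hat f)-\hat\nu\theta(\hat f_0)\big)\lambda\lambda_0\,du,&\hat\delta^j&=\int\theta(\hat f_0)\theta(\hat f)\lambda\lambda_0\,du,\\ \hat\chi^j&=\int\big(\hat\nu_0\iota(\hat f_0)-\hat\nu\iota(\hat f)\big)ff_0\lambda\lambda_0\,du,&\hat\pi^j&=\hat\gamma^j\iota(\hat\delta^j).\end{aligned}\tag{16}$$

From now on I use these versions. Let $\hat e=\hat q-q$. A subscript $-i$ means that the $i$th term is omitted from $\hat\eta$, with the factor $n^{-1}$ unchanged.

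**Lemma 2** *The following hold uniformly in $y\in\bar{\mathcal S}^j$.*

*(a) With $N_i=|K(X_i^j-y)|+|K(X_i^j-y_0)|$,*

$$E\big[(\hat q^j-\hat q^j_{-i})^2(y)\mid W_i\big]\le Cn^{-2}\bar Y_i^2N_i^2,\qquad E(\hat q^j-\hat q^j_{-i})^2(y)\le C\rho^2/n.$$

*(b) $E|\hat e^j(y)-L^j(y)|=o(\rho)$, where*

$$L^j(y)=\int\big\{\alpha\cdot(\hat\eta_0-\eta_0)+\beta\cdot(\hat\eta-\eta)\big\}\,du.$$

*Here $\alpha(u,y),\beta(u,y)\in\mathbb R^2$ are nonrandom and Lipschitz, with $|\alpha|+|\beta|\le C(|\eta|+|\eta_0|)$. If $q^j(y)=0$, then*

$$\alpha=\Psi^j\lambda\lambda_0f\,(-a_0,1).\tag{17}$$

*(c) $h^{-r}EL^j(y)$ converges to a continuous function $b^j(y)$, and $E\hat e^j(y)^2\le C\rho^2$.*

**Proof:** I first treat $\hat\gamma^j$, $\hat\chi^j$ and $\hat\delta^j$, omitting (17) for the last. Each integrand in (16) consists of terms $UV$ with bounded weights. The factor $V$ is a bounded Lipschitz function of $\hat f$ or $\hat f_0$, and $U$ is $\hat\nu$, $\hat\nu_0$ or $\theta(\hat f_0)$.

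(a) Use $|UV-U_{-i}V_{-i}|\le|V||U-U_{-i}|+|U_{-i}||V-V_{-i}|$. Deleting observation $i$ then changes the integral of such a term by at most

$$Cn^{-1}N_i\int|K(u-X_i^{-j})|\,\big(\bar Y_i+|U_{-i}|\big)\,du.$$

The function $U_{-i}$ is independent of $W_i$, and $EU_{-i}^2\le C(1+(nh^d)^{-1})\le C$ at every point. Minkowski's inequality gives the first bound. The second follows from $E\bar Y_i^2N_i^2\le Ch^{-d_j}$. For $\hat\delta^j$ both factors are bounded and free of the responses, so that $|\hat\delta^j-\hat\delta^j_{-i}|\le Cn^{-1}N_i$.

(b) The functions $\theta$ and $\iota$ are Lipschitz, and they are smooth within a fixed distance of the true values at which they are used. Their first order Taylor remainders are therefore globally bounded by a constant times the squared increment. Hence each integrand differs from its linearization by at most $C(|\hat\eta-\eta|^2+|\hat\eta_0-\eta_0|^2)$. Splitting into variance and squared bias, (11)–(13) give

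$$E\int|\hat\eta-\eta|^2du\le C(nh^d)^{-1}+Ch^r\int|K*\eta-\eta|\,du=o(\rho).$$

The coefficients of the linearizations are

$$\begin{array}{lll}\hat\gamma^j:&\alpha=\lambda\lambda_0(-\nu,f),&\beta=\lambda\lambda_0(\nu_0,-f_0),\\ \hat\chi^j:&\alpha=\lambda\lambda_0f\,(-\nu_0\iota(f_0),1),&\beta=\lambda\lambda_0f_0\,(\nu\iota(f),-1),\\ \hat\delta^j:&\alpha=\lambda\lambda_0(f,0),&\beta=\lambda\lambda_0(f_0,0).\end{array}$$

They have the stated properties, with (17) following from lemma 1(a).

(c) By (12) and the first limit in (13), $h^{-r}EL^j$ converges uniformly to the continuous function $b^j=\int\{\alpha\cdot(\mathcal D\eta)_0+\beta\cdot\mathcal D\eta\}\,du$. With (b), this gives $E\hat e^j=O(\rho)$. By (a) and the Efron–Stein inequality, $\operatorname{Var}\hat e^j\le C\rho^2$.

It remains to treat $\hat\pi^j$. We have

$$|\hat\pi^j-\hat\pi^j_{-i}|\le C|\hat\gamma^j-\hat\gamma^j_{-i}|+Cn^{-1}N_i|\hat\gamma^j_{-i}|,$$

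where $\hat\gamma^j_{-i}$ is independent of $W_i$ and has a bounded second moment. This gives (a). Next,

$$\hat\pi^j-\pi^j=\big\{(\hat\gamma^j-\gamma^j)-\pi^j(\hat\delta^j-\delta^j)\big\}/\delta^j+O\big((\hat\gamma^j-\gamma^j)^2+(\hat\delta^j-\delta^j)^2\big),$$

and the last term has expectation $O(\rho^2)$. This gives (b), with the same combination of the coefficients above. Part (c) follows as before. □

### A.4 Replacing the Average by an Integral

For a function $e:\mathcal S\to\mathbb R^D$, let

$$\phi(W;e)=K^0K\big(q(Z)+e(Z)\big)\Lambda(Z)\big(Y-a(x_0)\big),\qquad\Phi(e)=\int K^0K\big(q(z)+e(z)\big)G(x)\,dx.$$

Then $\Phi(e)=E\phi(W;e)$ for nonrandom $e$. With $\hat\Delta$ the denominator in (5),

$$\hat a_{Sq}(x_0)-a(x_0)=\hat\Delta^{-1}n^{-1}\sum_i\phi(W_i;\hat e).\tag{18}$$

**Lemma 3** *$\hat\Delta=\Delta+o_p(1)$, and*

$$n^{-1}\sum_i\phi(W_i;\hat e)=(\mathcal P_n-\mathcal P)\phi(\cdot\,;0)+\Phi(\hat e)+o_p(\rho).$$

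**Proof:** Put $\xi(W;e)=\phi(W;e)-\phi(W;0)-\Phi(e)+\Phi(0)$. The displayed claim is that $n^{-1}\sum_i\xi(W_i;\hat e)=o_p(\rho)$.

Let $W,W_1',\dots,W_n'$ be further independent observations. Let $\hat e^{(i)}$ be $\hat e$ computed with $W_i'$ in place of $W_i$, and let $\hat e^{(1,2)}$ have both $W_1$ and $W_2$ replaced. By lemma 2, uniformly in $z\in\mathcal S$,

$$E|\hat e|^2\le C\rho^2,\qquad E|\hat e-\hat e^{(1)}|^2\le C\rho^2/n.$$

On $\mathbb R^D$, $K$ has Lipschitz constant $Ch^{-D-1}$. Also $E(K^0\Lambda\bar Y)^2\le Ch^{-d_0}$ and $d_0+2D\le d$. Therefore

$$n^{-1}E\{\phi(W;\hat e)-\phi(W;0)\}^2+E\{\phi(W;\hat e)-\phi(W;\hat e^{(1)})\}^2\le\frac{C\rho^2}{nh^{d+2}}=o(\rho^2).\tag{19}$$

*The average with each own observation replaced.* Let $\xi_i=\xi(W_i;\hat e^{(i)})$, and for $i=1,2$ let $\xi_i^*=\xi(W_i;\hat e^{(1,2)})$. Both have mean zero given all variables other than $W_i$. Moreover, $\xi_1^*$ does not involve $W_2$, and $\xi_2^*$ does not involve $W_1$. Hence

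$$E\xi_1\xi_2=E(\xi_1-\xi_1^*)(\xi_2-\xi_2^*)\le E(\xi_1-\xi_1^*)^2.$$

The variables $\xi_1$ and $\xi_1-\xi_1^*$ are distributed as the two differences in (19) after centering with respect to $W$. By symmetry in the observations,

$$E\Big(n^{-1}\sum_i\xi_i\Big)^2\le n^{-1}E\xi_1^2+E(\xi_1-\xi_1^*)^2=o(\rho^2).$$

*Restoring the own observation.* It now suffices to show that $E|\xi(W_1;\hat e)-\xi_1|=o(\rho)$. By (19) and Jensen's inequality, $E|\Phi(\hat e)-\Phi(\hat e^{(1)})|=o(\rho)$. For the remaining term, boundedness of $k,k',k''$ gives

$$|K(q+e)-K(q+e')|\le|e-e'|\,\big\{|\nabla K(q)|+Ch^{-D-2}(|e'|+|e-e'|)\big\}.\tag{20}$$

Take $e=\hat e(Z_1)$ and $e'=\hat e^{(1)}(Z_1)$ with $Z_1\in\mathcal S$. Since $n^{-1}N_1\le C\rho^2$, lemma 2 gives

$$E(|e-e'|^2\mid W_1)\le C\rho^4\bar Y_1^2,\qquad E(|e'|^2\mid W_1)\le C\rho^2.\tag{21}$$

Boundedness of $M$ and lemma 1(a) give $E|K^0|\Lambda\bar Y^2\le C$ and $E|K^0|\Lambda\bar Y^2|\nabla K(q)|\le C/h$. The Schwarz inequality and $E\bar Y^4<\infty$ give $E|K^0|\Lambda\bar Y^3\le Ch^{-d_0/2}$. Conditioning on $W_1$ in (20), and then using (11),

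$$E|\phi(W_1;\hat e)-\phi(W_1;\hat e^{(1)})|\le C\big\{\rho^2h^{-1}+h^{-D-2}\big(\rho^3+\rho^4h^{-d_0/2}\big)\big\}=o(\rho).$$

*The denominator.* By (21), $E(|\hat e(Z_1)|^2\mid W_1)\le C\rho^2\bar Y_1^2$. Apply (20) with $e'=0$. Replacing $\hat q$ by $q$ changes $\hat\Delta$ by at most $C(\rho h^{-1}+\rho^2h^{-D-2})=o(1)$ in mean absolute value. By lemma 1(b), the resulting i.i.d. average has mean $\Delta+o(1)$ and variance $O((nh^p)^{-1})=o(1)$. □

### A.5 Expanding the Integral

Let $\bar\alpha^j(u)=\int\alpha(u,y)\,\mu^j(dy)$. This function is bounded, Lipschitz and integrable. By (17) and (6),

$$K(X^j-x_0^j)\,\bar\alpha^j(X^{-j})\cdot(1,Y)=\Delta\cdot\zeta^j.\tag{22}$$

**Lemma 4**

$$\Phi(\hat e)=\Phi(0)+\sum_{j=1}^D\Big\{\Delta\cdot(\mathcal P_n-\mathcal P)\zeta^j+h^r\int b^jd\mu^j\Big\}+o_p(\rho).$$

**Proof:** Put $\|\psi\|_j=\int_{\mathcal S^j}|\psi|\,(1+|q^j|/h)\,dy$. By lemma 1(a), $|G|\le Ch\prod_{l=1}^p(1+|v_l|/h)$. Therefore

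$$\int\Big|K^0\prod_{j=1}^D\psi_j(x^j)\,G(x)\Big|\,dx\le Ch\prod_{j=1}^D\|\psi_j\|_j.\tag{23}$$

Write $K(q^j+\hat e^j)=K(q^j)+K'(q^j)\hat e^j+R_j$. For all real $s,t$,

$$(1+|s|)\,|k(s+t)-k(s)-k'(s)t|\le Ct^2.$$

For $|t|\le1$ this is Taylor's theorem. For $|t|>1$, bound the three terms separately, using $1+|s|\le(1+|s+t|)(1+|t|)$. With lemmas 1(a) and 2(c), it follows that

$$\|K(q^j)\|_j\le C,\qquad E\|K'(q^j)\hat e^j\|_j\le C\rho/h,\qquad E\|R_j\|_j\le C\rho^2/h^3.$$

The last two bounds tend to zero. Multiply out the product over $j$ in $\Phi(\hat e)$. Apart from the constant term and the $D$ linear terms, each term contains an $R_j$ or two linear factors. By (23) such a term is $O_p(\rho^2/h^2)=o_p(\rho)$. Hence

$$\Phi(\hat e)=\Phi(0)+\sum_{j=1}^D\int\hat e^j\,d\mu_n^j+o_p(\rho).\tag{24}$$

The same bound on $G$ shows that $|\mu_n^j|$ has density at most $Ch^{-1}(1+|q^j|/h)^{-2}$. Its density is thus at most $C/h$, and its total mass is at most $C$. By lemmas 2(b), 2(c) and 1(d),

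$$\int\hat e^jd\mu_n^j=(\mathcal P_n-\mathcal P)(A+B)+h^r\int b^jd\mu^j+o_p(\rho),$$

where

$$\begin{aligned}A&=K(X^j-y_0)\,(1,Y)\cdot\iint K(u-X^{-j})\,\alpha(u,y)\,du\,\mu_n^j(dy),\\ B&=(1,Y)\cdot\iint K(X^j-y)\,K(u-X^{-j})\,\beta(u,y)\,du\,\mu_n^j(dy).\end{aligned}$$

The term $B$ carries the first step noise at the matched points $y$. Using the density bound for one factor of the square and the mass bound for the other,

$$EB^2\le CE\Big(\bar Y\int|K(X^j-y)|\,d|\mu_n^j|\Big)^2\le\frac Ch\int E\bar Y^2|K(X^j-y)|\,d|\mu_n^j|\le\frac Ch.\tag{25}$$

Since $d_m\ge2$, $(\mathcal P_n-\mathcal P)B=o_p(\rho)$.

The term $A$ carries the noise at $y_0$. The functions $\alpha(u,\cdot)$ are uniformly bounded and uniformly Lipschitz on $\bar{\mathcal S}^j$. By lemma 1(d), the mass bound and the Arzelà–Ascoli theorem, $\int\alpha(u,\cdot)\,d\mu_n^j\to\bar\alpha^j(u)$ uniformly in $u$. Since $\bar\alpha^j$ is Lipschitz, the double integral in $A$ converges uniformly to $\bar\alpha^j(X^{-j})$. By (22), $E(A-\Delta\cdot\zeta^j)^2=o(h^{-d_j})$. So $(\mathcal P_n-\mathcal P)(A-\Delta\cdot\zeta^j)=o_p(\rho)$. □

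### A.6 Proof of Theorem 1

*Variance.* By (6), (22) and lemma 1(a), $|\zeta|\le\bar Y\,T(X)$ for a function $T\ge0$ with

$$T\le Ch^{-d_m},\qquad\int T\,dx\le C.\tag{26}$$

In particular $E\zeta=O(1)$. By lemma 1(b), $h^pE(\zeta^0)^2\to\kappa^p\mathcal V^0$, because $a=a(x_0)$ where $v=0$. For $j\ge1$,

$$h^{d_j}E(\zeta^j)^2=\iint k^2(s)\,\lambda_0^2\,\Delta^j(u)^2\,\big[f\{\sigma^2+(a-a_0)^2\}\big](u,y_0+hs)\,du\,ds\to\kappa^{d_j}\mathcal V^j.$$

The limit holds by dominated convergence, since by (22) the integrand is at most $Ck^2(s)|\bar\alpha^j(u)|$.

The cross moments are of smaller order. Bounding $|K(q^j)|$ by $C/h$ and integrating the other kernels gives $E|\zeta^0\zeta^j|\le C/h$. For distinct $j,l\ge1$, dominated convergence gives

$$h^{d_l}E|\zeta^j\zeta^l|\le C\int|\bar\alpha^j(x^{-j})|\,\big|k\big((x^l-x_0^l)/h\big)\big|\,dx^{-j}\to0.$$

Thus $h^{d_m}\operatorname{Var}\zeta\to\mathcal V_q$, and $(\mathcal P_n-\mathcal P)\zeta=O_p(\rho)$.

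*Part (a).* Note that $\phi(W;0)=\Delta\cdot\zeta^0$, and that $\Phi(0)=h^rb^0+o(h^r)$ by lemma 1(c). Inserting lemmas 3 and 4 in (18) gives (8), with

$$\mathcal B_q=\frac1\Delta\Big(b^0+\sum_{j=1}^D\int b^jd\mu^j\Big).$$

*Part (b).* We have $n\rho^2=h^{-d_m}$ and $E\zeta=O(1)$. By (26), the Lindeberg condition therefore holds if, for every $t>0$,

$$h^{d_m}E\big[T(X)^2\bar Y^2I(\bar Y>t/\rho)\big]\to0.\tag{27}$$

Under (9), the left side is $O(\rho^\epsilon)$, because $\int T^2dx\le Ch^{-d_m}$. Without (9), it is $O(h^{-d_m}\rho^2E\bar Y^4)=O((nh^{2d_m})^{-1})$. It then suffices to check that $c_h\ge2d_m$.

* In all cases, $c_h\ge2d_0+\sum_{j\ge1}d_j\ge2p$.
* If $D\ge2$, then $c_h\ge2d-\min_{l\ge1}d_l\ge2d_j$ for every $j\ge1$.
* If $D=1$ and $d_1\le\max(2d_0,4)$, then $c_h\ge d_1+\max(2d_0,4)\ge2d_1$.

So (27) holds, and (10) follows from (8) and the Lindeberg–Feller theorem. Finally, $\mathcal V_\chi=\mathcal V_\gamma$ because $\chi^j=\gamma^j$ and $\Psi^j=1$ for both. □

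### A.7 Proof of Theorem 2

Here $d_m=d_1>p$. Let $X$ be standard normal, $a(x)$ the sum of the coordinates, $x_0=0$, and $\mathcal S^0,\mathcal S^1$ the open unit balls. Let $\Lambda\ge0$ be smooth and supported in $\mathcal S^1$, with $\Lambda(0)>0$. Let $\lambda\ge0$ be smooth, compactly supported and equal to one on $\mathcal S^0\times\mathcal S^1$.

Take an even $r>d_1$, a kernel of order $r$ that is a polynomial times the normal density, and $h=n^{-1/(2d_1-1/2)}$. With $\varepsilon=1/4$ we have $c_h\le2d_1-3/4$, so G holds. Further, $\rho=h^{d_1/2-1/4}$ and $\ell=0$.

Put $\tau=\min(1,|X^1|)^{d_1/2-1/8}$ and $Y=a(X)+U$. Given $X$, let $U$ equal $\pm1/\tau$ with probability $\tau^2/2$ each, and zero otherwise. Then

$$\sigma^2=1,\qquad E(|U|\mid X)=\tau,\qquad E|U|^{4+\epsilon}=E\tau^{-2-\epsilon}.$$

The last quantity is finite for small $\epsilon$, because then $(2+\epsilon)(d_1/2-1/8)<d_1$. So A–H hold. Also $\mathcal V_q>0$, since $\Delta^1(u)<0$ on $\mathcal S^0$.

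Now apply (8). The bias is $o(\rho)$, and $(\mathcal P_n-\mathcal P)\zeta^0=O_p((nh^p)^{-1/2})=o_p(\rho)$. The variable $\zeta^1$ is a bounded function of $X^0$ times $K(X^1)\big(U+\sum_lX^1_l\big)$. The part containing $\sum_lX^1_l$ has second moment $O(h^{2-d_1})$. The part containing $U$ has mean absolute value $O(h^{d_1/2-1/8})=o(\rho)$. The centered averages of both parts are therefore $o_p(\rho)$, and so is $\hat a_{Sq}(x_0)-a(x_0)$. □
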